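\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\gl}{\mathfrak{gl}_n}
\newcommand{\sll}{\mathfrak{sl}_n}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Scheduled Attention Beyond Gaussian Priors:\\ Two-Stage Empirical Bayes at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smart, Ganguly, Metya, Morozov and Sengupta proposed a denoiser made of scalar Gaussian attention layers. Self-attention turns $N$ noisy tokens into a particle prior, and one cross-attention step returns the posterior mean under that prior. Recovery of the Bayes posterior mean by this architecture has been established for Gaussian priors. We prove it for every prior with a finite first moment, provided the layers may follow a schedule. The schedule is finite and depends only on $N$, the dimension $d$ and the noise variance. Its steps take both signs, and each layer uses either one common bandwidth or uniform weights. No truncation or sequential limit is needed. Under any moment bound of order greater than one, the expected uniform error on a ball is $O(N^{-1/2}(\log N)^{(d+2)/4}\sqrt{\log\log N})$, and no estimator has a better rate. The proof rests on an approximation theorem for attention with scalar weights and no feed-forward blocks. It shows that the schedule exists but does not bound its depth.
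\end{abstract}

\section{Introduction}

An attention layer with a Gaussian kernel computes a posterior mean, with its keys acting as the prior. One layer therefore suffices for denoising when the context is clean \cite{SBS}. When every token is noisy, the keys must first be moved so that they represent the clean distribution. Smart et al.\ \cite{S} assign this task to depth: repeated self-attention refines the tokens (Stage~1), after which the noisy input queries them (Stage~2).

Their recovery theorem applies to a class $\mathcal A_\tau$ of priors whose definition requires the mean-field flow to recover the prior. They verify this requirement for Gaussian priors. Ganguly and Sengupta \cite{GS} have since removed the truncation used in that theorem and obtained rates, again for Gaussian priors. For those priors the Bayes rule is affine and is determined by two moments. Multimodal and singular priors, which motivate a particle representation in the first place, are not covered.

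We ask whether the same layers can recover such priors when their two scalar parameters vary with depth, an extension suggested in \cite{S}. They can, if negative steps are allowed. We make three contributions.

\begin{enumerate}
\item We prove posterior-mean recovery for \textbf{every prior with a finite first moment}, using finitely many layers on the untruncated sample. The schedule does not depend on the prior (Theorem~\ref{thm:main}).
\item We show that the same networks attain the \textbf{minimax rate} for the loss of \cite{S}, including its logarithmic factors (Theorems~\ref{thm:main} and~\ref{thm:lower}). The rate is $N^{-1/2+o(1)}$. For Gaussian priors, the bound of \cite{GS} for deterministic schedules is at best of order $1/\log N$.
\item We prove that \textbf{one scalar attention head is universal} for equivariant maps of point clouds, in the sense of Theorem~\ref{thm:approx}. The theorem also bounds the output where the approximation fails, which lets us control expected loss.
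\end{enumerate}

\section{Problem formulation and background}

\paragraph{Collective denoising task.}
Let $x_1,\dots,x_N$ be i.i.d.\ from an unknown law $P_0$ on $\R^d$. We observe $\tilde x_i=x_i+\sqrt\tau\,\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors and $\tau>0$ is known. Write $\gamma_\tau$ for the $\mathcal N(0,\tau I_d)$ density and $f_0=\gamma_\tau*P_0$. By Tweedie's formula \cite{Ef}, the posterior mean under a prior $\nu$ is
\begin{equation}\label{eq:tweedie}
m_\nu(y)=\frac{\int x\,\gamma_\tau(y-x)\,\nu(dx)}{\int\gamma_\tau(y-x)\,\nu(dx)}
=y+\tau\nabla\log(\gamma_\tau*\nu)(y).
\end{equation}

\paragraph{The two stages.}
A configuration $z=(z_1,\dots,z_N)\in(\R^d)^N$ has centroid $\bar z$, diameter $\diam z$ and empirical measure $\mu_z$. The layer of \cite{S} is
\begin{equation}\label{eq:layer}
T_{\eta,\beta}(z)=z+\eta X_\beta(z),\qquad
X_\beta(z)_i=\frac{\sum_j e^{-\beta|z_i-z_j|^2/2}(z_j-z_i)}{\sum_j e^{-\beta|z_i-z_j|^2/2}}.
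\end{equation}
Stage~1 applies a sequence of these layers to $\tilde x$ and produces a configuration $z$. Stage~2 answers a query $y$ with $m_{\mu_z}(y)$.

Theorem~5.1 of \cite{S} concerns the flow $\dot z=X_\beta(z)$, run for time $\beta\tau/2$ from samples of $f_0$ conditioned on a ball of radius $R$. For $P_0\in\mathcal A_\tau$ it states that
\[
\lim_{\beta\to\infty}\limsup_{R\to\infty}\limsup_{N\to\infty}\EE\sup_{|y|\le M}|m_{\mu_z}(y)-m_{P_0}(y)|=0 .
\]
We keep the layer, the readout and the loss, and change the sequence of parameters.

\section{Scheduled attention as a controllable particle dynamics for Stage 1}

\begin{definition}
A \emph{network} is a finite composition $T_{\eta_L,\beta_L}\circ\dots\circ T_{\eta_1,\beta_1}$ with $|\eta_\ell|\le\frac12$ and $\beta_\ell\ge0$. It is \emph{single-bandwidth} if all its nonzero $\beta_\ell$ are equal.
\end{definition}

A layer with $\beta=0$ attends uniformly and rescales the tokens about their centroid. Every network is \emph{equivariant}: it commutes with isometries of $\R^d$ and with relabelings of the tokens. Put
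\[
\dist(z,w)=\min_{\pi\in S_N}\max_i|z_i-w_{\pi(i)}|.
\]
For a translation-invariant set of configurations, $\vol$ denotes Lebesgue measure in the coordinates $(z_k-z_N)_{k<N}$.

\begin{theorem}[Approximation with a global output bound]\label{thm:approx}
Let $N\ge d+8$, $D_0>0$ and $0<\delta\le1$. There is $D=D(N,D_0,\delta)\ge1$ with the following property. Let $F$ be a Borel equivariant map of configurations, defined on an invariant set of full measure, with $\overline{F(z)}=\bar z$ and $\diam F(z)\le D_0$. For all $R,\varepsilon>0$ there is a single-bandwidth network $\Phi$ such that
\begin{enumerate}
\item[(i)] $\vol\{z:\ \diam z\le R,\ \dist(\Phi(z),F(z))>\delta\}\le\varepsilon$;
\item[(ii)] $\max_i|\Phi(z)_i-\bar z|\le D+\varepsilon\diam z$ for every $z$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:approx}. Its starting point is the softmax denominator. Expanding it writes $X_\beta$ as a series of exponentials $e^{-\beta\lambda}$, where each $\lambda$ is half a sum of squared distances from one token. Most terms of the series move a single token, and linear combinations over $\beta$ isolate them. Moreover, the set of exponents determines a generic configuration up to isometry. Lie brackets can then confine the motion to a neighborhood of one configuration and its symmetric copies.

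This mechanism needs finite $N$. At the population level every schedule sends Gaussian laws to Gaussian laws, so no such approximation theorem holds there.

\section{Posterior-mean recovery for general priors}

Let $\mathcal P_s(a)$ be the set of priors with $\int|x|^s\,P_0(dx)\le a$, and put
\[
\psi_N=\frac{(\log N)^{(d+2)/4}\sqrt{\log\log N}}{\sqrt N}.
\]

\begin{theorem}[Posterior-mean recovery]\label{thm:main}
Fix $d\ge1$ and $\tau>0$. For each $N\ge d+8$ there is a single-bandwidth network $\Phi_N$, depending only on $(N,d,\tau)$, such that the following holds for every $M>0$. Let $\mu_N$ be the empirical measure of $\Phi_N(\tilde x)$, and let
\[
\mathcal E_N=\sup_{|y|\le M}|m_{\mu_N}(y)-m_{P_0}(y)|.
\]
\begin{enumerate}
\item[(a)] If $\int\log(1+|x|)\,P_0(dx)<\infty$, then $\mu_N\to P_0$ weakly in probability and $\mathcal E_N=O_{\PP}(\psi_N)$.
\item[(b)] If $\int|x|\,P_0(dx)<\infty$, then $\EE\,\mathcal E_N\to0$.
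\item[(c)] For $s>1$ and $a>0$ there is $C=C(d,\tau,M,s,a)$ such that, for all large $N$,
\[
\sup_{P_0\in\mathcal P_s(a)}\EE\,\mathcal E_N\le C\psi_N .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimality of the rate]\label{thm:lower}
For $s>1$ and $a,M>0$ there is $c>0$ such that, for all large $N$, every estimator $\hat m$ based on $\tilde x_1,\dots,\tilde x_N$ satisfies
\[
\sup_{P_0\in\mathcal P_s(a)}\EE\sup_{|y|\le M}|\hat m(y)-m_{P_0}(y)|\ge c\psi_N .
\]
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Priors in $\mathcal A_\tau$ have a finite first moment by definition, so (b) covers that whole class. Part (c) covers finite Gaussian mixtures, finitely supported priors, priors on compact manifolds and many heavy-tailed priors. Part (a) also covers Cauchy priors. The networks do not depend on $s$, $a$ or $M$.

\section{Related work}

\textbf{In-context denoising.}
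The clean-context task is due to \cite{SBS} and the two-stage architecture to \cite{S}. Rosu et al.\ \cite{RCC} relate attention to score-based denoising. The closest later result is \cite[Theorem~1.11]{GS}. For Gaussian priors, positive steps and $\beta\le c\log N$, it bounds our loss by $C(N^{-b}+\beta^{-1})$ at the calibrated time, with an extra logarithm for singular covariances. Data-dependent stopping removes the bias for isotropic priors. For anisotropic priors, the lower bounds there show that stopping cannot remove it in that bandwidth range. The same paper proves propagation of chaos for general initial laws, which does not by itself identify the limit with the prior. On the sphere, Bruno et al.\ \cite{BPA} show that smooth positive backward heat solutions satisfy the mean-field equation up to a vanishing residual. Our argument does not pass through the backward heat equation.

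\textbf{Control of attention dynamics.}
Lie brackets were applied to deep networks in \cite{CLT,AS}. Agrachev and Letrouit \cite{AL} prove simultaneous controllability for generic equivariant vector fields, and note that this leaves specific attention layers untreated. Interpolation theorems for transformers appear in \cite{GRR} and, for residual self-attention networks, in \cite{MB}. Here the layer is the fixed, highly symmetric one in \eqref{eq:layer}, and we need approximation in measure with a bound on all inputs. We borrow from \cite{LLS,RZ} the strategy of contracting cells and then steering finitely many points. Identity~\eqref{eq:bracket} is a standard device in the study of ideals of vector fields \cite{Gr}. Lemma~\ref{lem:separate} is in the spirit of reconstruction from unlabeled distances \cite{BK}.

\textbf{Empirical Bayes.}
Our statistical tools are classical: minimum-distance estimation of a mixing law \cite{DK}, and band-limited kernels for very smooth densities and for Tweedie's formula \cite{IK,Z}. Kim and Guntuboyina \cite{KG} determine the related minimax rate for Gaussian mixture densities in $L^2$. Nearly parametric accuracy is also known for maximum likelihood empirical Bayes \cite{JZ}. What is new in Theorem~\ref{thm:main} is that the layers \eqref{eq:layer} attain the optimal rate. Pretrained transformers for empirical Bayes are studied in \cite{TJP,CTHP}.

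\section{Discussion}

Scalar weights, one head and equally weighted particles cost nothing in minimax rate. The restriction to Gaussian priors in earlier guarantees is therefore not a limit on what these layers can represent. Stage~1 still estimates the prior, but our schedule makes it approximate a minimum-distance fit rather than a reverse diffusion.

\subsection*{Limitations}

\textbf{Theoretical considerations.}
Our schedule depends on $N$ and uses negative steps. We do not determine which non-Gaussian priors, if any, the constant positive schedule of \cite{S} recovers. Nor do we prove that negative steps are necessary for Theorem~\ref{thm:main}.

\textbf{Architectural scope.}
The proof gives no bound on the depth, the bandwidth or the numerical precision required, and it is not a practical algorithm. Whether polynomial depth suffices, and whether training finds a good schedule, remain open. The noise variance is assumed known.

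\appendix

\section{Approximation by scheduled attention}\label{app:approx}

\subsection{Mathematical preliminaries}

Fix $N\ge d+8$ and put $n=N-1$. Layers act on the space $V$ of configurations modulo translation. We identify $V$ with $\R^{n\times d}$ through the matrix $u$ with rows $z_k-z_N$. In $V$, we compute $\dist$ between centered representatives. The group $G=O(d)\times S_N$ acts on $V$, and every $X_\beta$ is $G$-equivariant.

A matrix $A\in\gl$ is identified with the vector field $u\mapsto Au$. Brackets of these fields are matrix commutators up to sign. We write $E$ for the field $u\mapsto u$, and $Yh$ for the derivative of a function $h$ along a field $Y$.

Put $r_{ij}=|z_i-z_j|^2/2$, and let $\Omega\subset V$ be the set where $r_{ij}>0$ for all $i\ne j$. The polynomials $r_{ij}$, $i<j$, are linearly independent, since $z_i\cdot z_j$ occurs in only one of them. Call $z$ \emph{generic} if the numbers $r_{ij}(z)$, $i<j$, are linearly independent over $\Q$. Almost every $z$ is generic.

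Let $\mathcal D$ be the set of $\sigma\in V$ whose top $d\times d$ block is lower triangular with positive diagonal, and whose tokens have strictly increasing distances from their centroid. It is an open subset of a linear subspace, and $\mathcal D\subset\Omega$. Sorting and Gram--Schmidt show that $(g,\sigma)\mapsto g\sigma$ is a diffeomorphism from $G\times\mathcal D$ onto an open set of full measure.

For an open invariant set $\mathcal O\subset V$, let $\mathfrak L(\mathcal O)$ be the closure of the Lie algebra generated by the $X_\beta$, under locally uniform convergence of all derivatives on $\mathcal O$. It is a Lie algebra of equivariant fields. The following fact is standard in geometric control.

\begin{lemma}[Flows are limits of networks]\label{lem:flow}
Let $W\in\mathfrak L(\mathcal O)$. If the flow of $W$ from a compact set $C$ exists in $\mathcal O$ up to time $t\in\R$, then $e^{tW}|_C$ is a uniform limit of networks.
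\end{lemma}

\begin{proof}
Consider the smooth fields that have this property for all $C$ and $t$. They include each $X_\beta$, by convergence of Euler's method, and they are closed under real scalar multiples. They are closed under sums and brackets by the product formulas \cite[Section~4.1]{AMR}
\[
e^{t(Y+W)}=\lim_j\bigl(e^{tY/j}e^{tW/j}\bigr)^j,\qquad
e^{t[Y,W]}=\lim_j\bigl(e^{-sW}e^{-sY}e^{sW}e^{sY}\bigr)^j,
\]
where $t>0$ and $s=\sqrt{t/j}$. These hold uniformly on compact subsets of the domain of the limiting flow. Gronwall's inequality gives closure under local $C^1$ limits.
\end{proof}

\subsection{Expansion of the drift}

A \emph{star form} is a nonzero polynomial $\lambda=\sum_{k\ne i}\alpha_kr_{ik}$ with nonnegative integer coefficients. We call $ik$ an edge of weight $\alpha_k$ when $\alpha_k>0$. We have
\[
X_\beta(z)_i=\beta^{-1}\nabla_{z_i}\log\Bigl(1+\sum_{k\ne i}e^{-\beta r_{ik}}\Bigr).
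\]
The Taylor coefficients of $\log(1+\sum_kt_k)$ are $c_\alpha=(-1)^{|\alpha|-1}(|\alpha|-1)!/\alpha!\ne0$. Hence, on any compact subset of $\Omega$ and for all large $\beta$,
\begin{equation}\label{eq:series}
X_\beta=\sum_\lambda e^{-\beta\lambda}A_\lambda ,
\end{equation}
where the sum is over distinct star forms and the $A_\lambda$ are the following linear fields.
\begin{itemize}
\item If $\lambda$ has at least two distinct edges, $A_\lambda$ moves only token $i$, with velocity $c_\alpha\sum_k\alpha_k(z_k-z_i)$.
\item If $\lambda=mr_{ij}$, then $A_\lambda$ moves only $i$ and $j$, with $\dot z_i=-\dot z_j=(-1)^{m-1}(z_j-z_i)$.
\end{itemize}
Each $A_\lambda\in\gl$ has rank one. Together they span $\gl$, because $r_{ij}+r_{ik}$ and $r_{ij}+2r_{ik}$ yield each elementary move $\dot z_i=z_j-z_i$ by linear combination.

\begin{lemma}[Filtering the exponents]\label{lem:filter}
For $\chi\in C_c^\infty(0,\infty)$, the field $W_\chi=\sum_\lambda\chi(\lambda)A_\lambda$ belongs to $\mathfrak L(\Omega)$.
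\end{lemma}

\begin{proof}
The sum is locally finite, since $\lambda\ge|\alpha|\min_{i\ne j}r_{ij}$. Fix a compact $C\subset\Omega$ and an order $k$. As $\sum_{|\alpha|=m}|c_\alpha|\le N^m$, there is $b$ such that \eqref{eq:series} holds near $C$ for $\beta\ge b$ and $\sum_\lambda|\alpha|^k\|A_\lambda\|e^{-b\lambda}$ is bounded on $C$. The function $t\mapsto t^{-b}\chi(-\log t)$ extends smoothly to $[0,1]$. Approximate it in $C^k$ by polynomials $\sum_jw_jt^j$. Then $\sum_jw_je^{-(b+j)r}-\chi(r)$ and its first $k$ derivatives are $o(1)e^{-br}$, uniformly in $r>0$. Therefore $\sum_jw_jX_{b+j}\to W_\chi$ with $k$ derivatives on $C$.
\end{proof}

Let $\Lambda(z)$ be the discrete set of values of star forms at $z\in\Omega$. Given $c>0$ and finitely many points of $\Omega$, take $\chi=1$ near $c$ with sufficiently small support. Then, near each of these points $z$,
\begin{equation}\label{eq:isolate}
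W_\chi=\sum_{\lambda:\ \lambda(z)=c}A_\lambda .
\end{equation}
At a generic point the sum has at most one term.

\subsection{Steering finitely many configurations}

In this subsection we use representatives in $(\R^d)^N$. An ensemble $\mathbf z=(z^1,\dots,z^m)$ consists of $m$ blocks of $N$ tokens.

\begin{lemma}[Full rank]\label{lem:rank}
Suppose that no block of $\mathbf z$ has two equal tokens, and that its coordinates generate a field of transcendence degree at least $mNd-1$ over $\Q$. Then the vectors $(W_\chi(z^1),\dots,W_\chi(z^m))$ span $V^m$.
\end{lemma}

\begin{proof}
The rational polynomials vanishing at $\mathbf z$ form a prime ideal of height at most one. It therefore has a single generator $p$, possibly zero.

Fix a token $i$. Call a pair $\{j,k\}$ of other tokens in its block \emph{resonant} if $\lambda=r_{ij}+r_{ik}$ has the same value at $\mathbf z$ as a different star form $\lambda'$ of any block. We claim that some set $B$ of at most five tokens meets every resonant pair and, if $p\ne0$, contains a token on which $p$ depends. This is clear if there is no resonant pair. Otherwise $p$ divides $\lambda-\lambda'\ne0$, so it is homogeneous of degree two or one.

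\emph{Degree two.} Here $p$ is a linear combination of the $r_e$. Since it vanishes at $\mathbf z$, it has an edge $e_+$ with positive coefficient and an edge $e_-$ with negative coefficient. For any resonant pair, $\lambda-\lambda'$ is a nonzero scalar multiple of $p$, and its positive coefficients occur only on $ij$ and $ik$. So one of $e_\pm$ is $ij$ or $ik$. Take for $B$ the endpoints of $e_\pm$.

\emph{Degree one.} Let $B$ be the set of tokens on which $p$ depends, and take a resonant pair. If $\lambda'$ involves only $i,j,k$, so does $p$. Otherwise $\lambda'$ has an edge $ab$ not contained in $\{i,j,k\}$. On the real subspace $\{z_i=z_j=z_k,\ p=0\}$ we have $\lambda'=\lambda=0$, hence $z_a=z_b$. The first coordinate of $z_a-z_b$ is thus a linear combination of $p$ and the coordinates of $z_i-z_j$ and $z_i-z_k$, with a nonzero coefficient on $p$. In both cases $|B|\le5$.

Suppose a resonant pair avoids $B$, and write $\lambda-\lambda'=p\ell$ with $\ell$ linear. The Laplacian of $p\ell$ in $z_j$ is zero, so $\lambda'$ has exactly one edge $jv$ at $j$, of weight one. The gradient of $p\ell$ in $z_j$ vanishes at $\mathbf z$, so $z_v=z_i$ and $v=i$. The same holds for $k$. Then $\lambda'-\lambda$ is a nonnegative combination of the $r_e$ that vanishes at $\mathbf z$. This forces $\lambda'=\lambda$, a contradiction. The claim follows.

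The coordinates of the tokens outside $B$ are algebraically independent, so any $d+1$ of those tokens are affinely independent. At least $d+2$ tokens of the block lie outside $B\cup\{i\}$. For any two of them $j,k$, formula \eqref{eq:isolate} gives a field that moves $i$ along $z_j+z_k-2z_i$ and moves no other token in any block. Fixing $k$ and taking differences over $j$ gives vectors spanning $\R^d$. Since $i$ was arbitrary, the lemma follows.
\end{proof}

\begin{proposition}[Interpolation]\label{prop:interp}
For a dense set of tuples $(z^a,w^a)_{a\le m}\in V^{2m}$,
\[
\inf_{\Psi}\ \max_a\ \dist(\Psi(z^a),w^a)=0\quad\text{in }V,
\]
where the infimum is over networks.
\end{proposition}

\begin{proof}
Take representatives whose $2mNd$ coordinates are algebraically independent. Such tuples are dense. If $d=1$, relabel each $w^a$ to have the same order as $z^a$. Put $\mathbf z(t)=(1-t)\mathbf z+t\mathbf w$ for $0\le t\le1$.

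For $t<1$ we have $\Q(\mathbf z,\mathbf w)\subset\Q(\mathbf z(t),\mathbf w,t)$, so $\mathbf z(t)$ has transcendence degree at least $mNd-1$. This also holds at $t=1$. A collision would make the degree at most $mNd-d$, so there is none if $d\ge2$. If $d=1$, the common order excludes collisions within blocks.

By Lemma~\ref{lem:rank} and compactness, finitely many $W_\chi$ span $V^m$ along the whole path. Hence $\dot{\mathbf z}(t)$ is a combination of them with continuous coefficients. Approximate these coefficients by step functions. The endpoints of the resulting trajectories converge to $\mathbf w$, and Lemmas~\ref{lem:flow} and~\ref{lem:filter} apply on each time interval.
\end{proof}

\subsection{Localization near a generic configuration}

Let $\mathfrak g\subset\mathfrak L(\Omega)$ be the Lie algebra generated by the $W_\chi$, without taking a closure.

\begin{lemma}[Separation]\label{lem:separate}
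Let $z^0$ be generic, let $C\subset\Omega\setminus Gz^0$ be compact, and let $A\in\sll$. Some field in $\mathfrak g$ equals $A$ near $z^0$ and vanishes near $C$.
\end{lemma}

\begin{proof}
Let $\mathfrak i(C)$ be the space of $A\in\gl$ for which such a field exists. By \eqref{eq:isolate}, every matrix is the germ at $z^0$ of a field in $\mathfrak g$. Hence $\mathfrak i(C)$ is an ideal of $\gl$, and it contains $\sll$ as soon as it contains a nonscalar matrix. Also $[\mathfrak i(C),\mathfrak i(C')]\subset\mathfrak i(C\cup C')$ and $[\sll,\sll]=\sll$. By compactness, it suffices to treat $C=\{z\}$.

If some $\lambda(z^0)$ is not in $\Lambda(z)$, then \eqref{eq:isolate} puts the rank-one matrix $A_\lambda$ in $\mathfrak i(\{z\})$, and we are done.

Suppose instead that $\Lambda(z^0)\subset\Lambda(z)$. Let $Q_i(z)$ be the rational span of $\{r_{ik}(z):k\ne i\}$, which has dimension at most $n$. All the numbers $\sum_k\alpha_kr_{ik}(z^0)$ lie in $\bigcup_aQ_a(z)$. Finitely many proper subspaces of $\Q^n$ cannot cover $\mathbb N^n$. So $Q_i(z^0)\subset Q_a(z)$ for some $a$, with equality by dimension. The spaces $Q_i(z^0)$ are distinct, so after relabeling $z$ we have $Q_i(z)=Q_i(z^0)$ for every $i$. Therefore
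\[
r_{ij}(z)\in Q_i(z^0)\cap Q_j(z^0)=\Q\,r_{ij}(z^0).
\]
Thus $z$ is generic, and $r_{ij}(z)$ is the least element of $\Lambda(z)\cap\Q\,r_{ij}(z^0)$. If $\Lambda(z)=\Lambda(z^0)$, all distances agree and $z\in Gz^0$, which is excluded.

So the first case applies with $z$ and $z^0$ exchanged: every $B\in\sll$ is the germ at $z$ of a field in $\mathfrak g$ vanishing near $z^0$. Now write $A$ as a linear combination of brackets $[A_\lambda,A_{\lambda'}]$. Use \eqref{eq:isolate} at both points, with $c=\lambda(z^0)$ and $c=\lambda'(z^0)$, and form the same combination of brackets of the $W_\chi$. The result equals $A$ near $z^0$ and some $B\in\sll$ near $z$. Subtracting the field just found for $B$ completes the proof.
\end{proof}

\begin{proposition}[Localized fields]\label{prop:local}
Let $\mathcal O$ be open and invariant, with compact closure in $\Omega$. Every generic $z^0\in\mathcal O\cap\mathcal D$ has a neighborhood in $\mathcal O\cap\mathcal D$ such that, for each smooth vector field on $\mathcal D$ compactly supported there, the equivariant extension by zero lies in $\mathfrak L(\mathcal O)$.
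\end{proposition}

\begin{proof}
Fix a finite family of star forms whose matrices span $\gl$ and which includes
\[
q=\sum_{k<N}r_{Nk}=\tfrac12\tr(uu^\top).
\]
Let $U$ be the $O(d)$-orbit of a small open neighborhood of $z^0$ in $\mathcal O\cap\mathcal D$. Its relabelings are disjoint. By genericity and local finiteness, we may assume that each $\lambda$ in the family maps $U$ into a compact subset of an open interval that no other star form enters on $U$. Then $\lambda^mA_\lambda\in\mathfrak g|_U$ for these $\lambda$ and all $m\ge0$. In particular $\gl\subset\mathfrak g|_U$. Let $\mathfrak h$ be the $C^\infty$ closure of $\mathfrak g|_U$, and let $\mathcal H$ be the smooth $O(d)$-invariant functions on $U$.

\emph{Step 1: $hE\in\mathfrak h$ for all $h\in\mathcal H$.}
The homogeneous polynomial fields of degree $2m+1$ that restrict to elements of $\mathfrak g|_U$ form a finite-dimensional space. It is invariant under brackets with $\gl$, and hence under conjugation by $GL_n^+$. The matrix $A_q$ is a nonzero multiple of $\mathbf 1\mathbf 1^\top$. Conjugating $q^mA_q$ by $SO(n)$ gives $q^mvv^\top$ for every $v$, up to scaling. Summing over an orthonormal basis gives $q^mE$. Conjugating this by $GL_n^+$ gives $\tr(Quu^\top)^mE$ for every positive definite $Q$.

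The $m$th powers of an open set of linear forms span all homogeneous polynomials of degree $m$. So $p(uu^\top)E\in\mathfrak g|_U$ for every polynomial $p$. Write $u=\sigma O$ with $\sigma\in\mathcal D$ and $O\in O(d)$. Cholesky factorization of the top block expresses $\sigma$ as a smooth function of $uu^\top$. Each $h\in\mathcal H$ is therefore a smooth function of $uu^\top$, and polynomial approximation finishes the step.

\emph{Step 2: cutting off.}
Let $\mathfrak I$ be the space of $O(d)$-equivariant fields with compact support in $U$ whose equivariant extension by zero lies in $\mathfrak L(\mathcal O)$. Brackets do not enlarge supports and are continuous in $C^\infty$, so $[\mathfrak I,\mathfrak h]\subset\mathfrak I$.

The matrix $uu^\top$ at $z^0$ has rank $d<n$, so some antisymmetric $A$ does not commute with it. Then $Aq=0$ everywhere, while the derivative of $uu^\top$ along $A$ is nonzero at $z^0$. Apply Lemma~\ref{lem:separate} with $C=\overline{\mathcal O}\setminus GU_1$, where $U_1\Subset U$ is an open $O(d)$-invariant neighborhood of $z^0$. It gives $Y\in\mathfrak I$ equal to $A$ on an $O(d)$-invariant neighborhood $U_2$ of $z^0$. Choose $p\in\mathcal H$, compactly supported in $U_2$, such that $k=Ap$ is nonzero at $z^0$. As $[A,E]=0$,
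\[
kE=[Y,pE]\in\mathfrak I,\qquad qkE=[Y,qpE]\in\mathfrak I .
\]
For any fields $Z,W$ and any function $f$,
\begin{equation}\label{eq:bracket}
[Z,fW]-[fZ,W]=(Zf)W+(Wf)Z .
\end{equation}
Taking $(Z,f,W)=(kE,q,hE)$ gives $4qkhE\in\mathfrak I$ for all $h\in\mathcal H$. So $hE\in\mathfrak I$ whenever $h\in\mathcal H$ has compact support in $\{k\ne0\}$. For such $h$, and $\lambda$ in our finite family, take $(Z,f,W)=(hE,\lambda,A_\lambda)$. This gives
\[
2h\lambda A_\lambda+h\,(A_\lambda\lambda)\,E\in\mathfrak I .
\]
The second term is in $\mathfrak I$, and $\lambda>0$. Hence $hB\in\mathfrak I$ for all such $h$ and all $B\in\gl$.

Finally, a field $v$ on $\mathcal D$ extends to $u=\sigma O$ as $v(\sigma)O=v(\sigma)(\sigma^\top\sigma)^{-1}\sigma^\top u$. If $v$ has compact support in $\{k\ne0\}$, this is a finite sum of fields $hB$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

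\emph{Step 1: approximation modulo translation.}
Give $\mathcal D$ the measure $\nu(C)=\vol(GC)$. It has the same null sets as Lebesgue measure and is finite on $\mathcal D_R=\{\sigma\in\mathcal D:\diam\sigma\le R\}$. By Lusin's theorem there is a compact set $\mathcal K\subset\mathcal D_R$ of generic points on which $F$ is defined and continuous, with $\nu(\mathcal D_R\setminus\mathcal K)<\varepsilon/2$. Choose an invariant open $\mathcal O\Subset\Omega$ containing $\mathcal K$.

Take a cubical grid in the linear span of $\mathcal D$, and let $C^1,\dots,C^m$ be the closed cubes meeting $\mathcal K$. If the grid is fine enough, each $C^a$ lies in a neighborhood given by Proposition~\ref{prop:local}, and some $w^a$ satisfies $\dist(F(\sigma),w^a)<\delta/8$ on $\mathcal K\cap C^a$. Choose slightly smaller concentric closed cubes $C^a_-$, losing total measure less than $\varepsilon/2$. Pick $z^a$ in the interior of $C^a_-$.

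After a small perturbation of $(z^a,w^a)_a$, the conclusion of Proposition~\ref{prop:interp} holds. By equivariance, that conclusion survives rotating each pair separately, so we can keep $z^a$ in the interior of $C^a_-$. Thus some network $\Psi_2$ sends a neighborhood of each $z^a$ to within $\delta/8$ of $w^a$.

Let $h_a$ be smooth, compactly supported in the interior of $C^a$, and equal to one on $C^a_-$. The flow of $\sum_ah_a(\sigma)(z^a-\sigma)$ contracts each $C^a_-$ to $z^a$. By Proposition~\ref{prop:local} and Lemma~\ref{lem:flow}, some network $\Psi_1$ sends each $C^a_-$ into the above neighborhood of $z^a$. By equivariance, $\Psi=\Psi_2\circ\Psi_1$ is within $\delta/4$ of $F$ in $V$ on $\{\diam z\le R\}$, outside a set of volume $\varepsilon$.

\emph{Step 2: bounding the diameter.}
Weights $a_j\propto e^{-\beta|y-z_j|^2/2}$ have entropy at most $\log N$. This gives $\sum_ja_j|y-z_j|^2\le\min_j|y-z_j|^2+2\beta^{-1}\log N$, and so
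\begin{equation}\label{eq:gibbs}
\Bigl|\sum_ja_jz_j-y\Bigr|\le\min_j|y-z_j|+\sqrt{2\beta^{-1}\log N}.
\end{equation}
In particular $|X_\beta(z)_i|\le\sqrt{2\beta^{-1}\log N}$. Also $|X_\beta(z)_i-X_0(z)_i|\le\beta(\diam z)^3$, because the derivative in $\beta$ is minus a weighted covariance of $z_j-z_i$ and $r_{ij}$.

Put $J_\beta=T_{1/3,0}\circ T_{-1/2,\beta}$, so that $J_0$ is the identity. The two bounds give
\[
\max_i|J_\beta(z)_i-z_i|\le\beta(\diam z)^3,\qquad
\diam J_\beta(z)\le\tfrac23\bigl(\diam z+\sqrt{2\beta^{-1}\log N}\bigr).
\]
Let $b=\delta/(16(D_0+1)^3)$ and $H_l=J_b\circ J_{b/2^2}\circ\dots\circ J_{b/l^2}$. Since $\sum_kk^{-2}<2$, induction along the factors shows that $H_l$ moves each token by at most $\delta/8$ whenever $\diam z\le D_0+\frac12$. Hence $H_l\circ\Psi$ is within $\delta/2$ of $F$ in $V$ on the good set of Step~1, for every $l$.

Since $\sum_kk(2/3)^k=6$, every $z$ satisfies
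\[
\diam H_l(z)\le(2/3)^l\diam z+D,\qquad D:=6\sqrt{2b^{-1}\log N}.
\]
This $D$ depends only on $(N,D_0,\delta)$. A layer at most doubles the diameter, so $\diam\Psi(z)\le2^L\diam z$, where $L$ is the depth of $\Psi$. Choose $l$ with $(2/3)^l2^L\le\varepsilon/2$.

\emph{Step 3: one bandwidth and a nearly fixed centroid.}
Dilation $S_\kappa$ about the centroid by any $\kappa>0$ is a composition of layers $T_{\eta,0}$. Fix $\beta_*>0$. In $H_l\circ\Psi$, replace each layer $T_{\eta,\beta}$ with $\beta>0$ by
\[
S_{1/\kappa}\circ T_{\eta,\beta_*}\circ S_\kappa,\qquad\kappa=\sqrt{\beta/\beta_*}.
\]
Call the resulting single-bandwidth network $\Phi$. Since $X_{\beta_*}(S_\kappa z)=\kappa X_\beta(z)$, each replacement leaves the action on $V$ unchanged and multiplies the displacement of the centroid by $\kappa$. Layers with $\beta=0$ fix the centroid. Thus
\[
|\overline{\Phi(z)}-\bar z|\le C\beta_*^{-1/2}\diam z,
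\]
with $C$ independent of $z$ and $\beta_*$. Taking $C\beta_*^{-1/2}\le\min\{\varepsilon/2,\delta/(2R)\}$ proves (i) and (ii). \qed

\section{Proof of posterior-mean recovery}\label{app:upper}

Fix a radial Schwartz function $\varphi$ whose Fourier transform takes values in $[0,1]$, equals one on the unit ball, and vanishes outside the ball of radius two. Put
\[
K=\sqrt{4\tau^{-1}\log N},\qquad\varphi_K=K^d\varphi(K\,\cdot).
\]

\subsection{The target map and the network}

Define
\[
\Delta(z,w)=\|\varphi_K*(\mu_z-\gamma_\tau*\mu_w)\|_\infty .
\]
This is invariant under simultaneous isometries and under relabelings. It is $C$-Lipschitz in $w$ for $\dist$, and changing two tokens of $w$ arbitrarily changes it by at most $C/N$. Here $C=C(d,\tau)$.

Let $\mathcal W$ be the compact invariant set of centered configurations that have a token at the origin and diameter at most $D_0=3Ne^N$. Fix a finite $1/N$-net in $\mathcal W$. For centered $\sigma\in\mathcal D$, let $F(\sigma)$ be the first minimizer of $\Delta(\sigma,\cdot)$ in this net, and extend $F$ equivariantly. Then $F$ is Borel, $F(z)\in\bar z+\mathcal W$, and
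\begin{equation}\label{eq:fit}
\Delta(z,F(z))\le\min_{w\in\bar z+\mathcal W}\Delta(z,w)+C/N .
\end{equation}
Take $\delta=1/N$ and let $D$ be the constant of Theorem~\ref{thm:approx}. Define $\Phi_N$ to be the network it provides for
\[
R=2De^N,\qquad\varepsilon=D^{-1}e^{-N}\min\{1,(2\pi\tau)^{(N-1)d/2}\}.
\]
These choices depend only on $(N,d,\tau)$.

\subsection{Sampling error}

Put
\[
U=\|\varphi_K*(\mu_{\tilde x}-f_0)\|_\infty,\qquad
U'=\|\varphi_K*(\gamma_\tau*\mu_x-f_0)\|_\infty,\qquad
\Theta=U+U'+N^{-1}.
\]

\begin{lemma}\label{lem:sample}
For each fixed $t\ge1$ and all large $N$, we have $(\EE\,\Theta^t)^{1/t}\le C\psi_N/K$, uniformly over all priors.
\end{lemma}

\begin{proof}
By Jensen's inequality $U'\le\EE[U\mid x]$, so it suffices to bound $U$. Let $H=\varphi_K*(\mu_{\tilde x}-f_0)$ and $p=\log K$, which exceeds $\max\{4,t\}$ for large $N$. Since $H=\varphi_{2K}*H$, H\"older's inequality gives $U\le CK^{d/p}\|H\|_p\le C\|H\|_p$.

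For independent centered real variables $\xi_i$ and $p\ge2$, \cite[Theorem~4.1]{P} gives, with an absolute constant,
\[
\Bigl(\EE\Bigl|\sum_i\xi_i\Bigr|^p\Bigr)^{1/p}\le C\sqrt p\Bigl(\sum_i\EE\xi_i^2\Bigr)^{1/2}+Cp\Bigl(\sum_i\EE|\xi_i|^p\Bigr)^{1/p}.
\]
Apply this to $H(y)$ and take the $L^p$ norm in $y$:
\[
(\EE\|H\|_p^p)^{1/p}\le C\sqrt{p/N}\,\|\varphi_K^2*f_0\|_{p/2}^{1/2}+CpN^{1/p-1}\|\varphi_K\|_p
\le C\sqrt{pK^d/N}+CpK^dN^{-3/4}.
\]
We used Young's inequality and $\|f_0\|_{p/2}\le\max\{1,(2\pi\tau)^{-d/2}\}$. The first term dominates and has order $\psi_N/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $N$ large and define the events
\[
\mathcal B_0=\{\dist(\Phi_N(\tilde x),F(\tilde x))>1/N\},\qquad
\mathcal B_1=\{\max_i\max(|x_i|,|\tilde x_i|)>e^N\}.
\]
Conditioning on $\tilde x_N$ shows that $(\tilde x_k-\tilde x_N)_{k<N}$ has a density bounded by $(2\pi\tau)^{-(N-1)d/2}$. So $F(\tilde x)$ is defined almost surely, and Theorem~\ref{thm:approx}(i) gives
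\begin{equation}\label{eq:bad}
\PP(\mathcal B_0)\le N\,\PP(|\tilde x_1|>De^N)+D^{-1}e^{-N}.
\end{equation}

Let $\zeta$ be the centroid of $\tilde x$. In the clean configuration $x$, replace one token by $\zeta$, and move a second so that the centroid becomes $\zeta$. Off $\mathcal B_1$, the result lies in $\zeta+\mathcal W$. Since $\Delta(\tilde x,x)\le U+U'$, inequality \eqref{eq:fit} gives $\Delta(\tilde x,\Phi_N(\tilde x))\le C\Theta$ off $\mathcal B_0\cup\mathcal B_1$. On that event, $g=\gamma_\tau*\mu_N-f_0$ satisfies $\|\varphi_K*g\|_\infty\le C\Theta$. Differentiating $\varphi_K*g=\varphi_{2K}*\varphi_K*g$ gives $\|\nabla(\varphi_K*g)\|_\infty\le CK\Theta$.

Since $|\hat g(\omega)|\le2e^{-\tau|\omega|^2/2}$, both $g-\varphi_K*g$ and its gradient are bounded by
\[
C\int_{|\omega|>K}(1+|\omega|)e^{-\tau|\omega|^2/2}\,d\omega\le Ce^{-\tau K^2/4}=C/N .
\]
Thus, off $\mathcal B_0\cup\mathcal B_1$,
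\begin{equation}\label{eq:density}
\|g\|_\infty\le C_1\Theta,\qquad\|\nabla g\|_\infty\le C_1K\Theta .
\end{equation}

Let $c_0=\inf_{|y|\le M}f_0(y)>0$. From now on constants may depend on $M$ and on a lower bound for $c_0$. Put $\mathcal B_2=\{C_1\Theta>c_0/2\}$ and $\mathcal B=\mathcal B_0\cup\mathcal B_1\cup\mathcal B_2$. By Lemma~\ref{lem:sample} and Markov's inequality, $\PP(\mathcal B_2)$ decays faster than every power of $N$. By \eqref{eq:tweedie} and $\|\nabla f_0\|_\infty\le\|\nabla\gamma_\tau\|_\infty$, off $\mathcal B$ we have
\begin{equation}\label{eq:good}
\mathcal E_N=\tau\sup_{|y|\le M}\Bigl|\frac{\nabla g}{f_0+g}-\frac{g\,\nabla f_0}{f_0(f_0+g)}\Bigr|\le CK\Theta .
\end{equation}

\emph{Part (a).}
The logarithmic moment gives $N\PP(|x_1|>e^N)\to0$, and likewise for $\tilde x_1$. So $\PP(\mathcal B)\to0$, and the rate follows from \eqref{eq:good} and Lemma~\ref{lem:sample}. By \eqref{eq:density}, $\|g\|_\infty\to0$ in probability. Along any subsequence where this holds almost surely, Scheff\'e's lemma gives $\|g\|_1\to0$. Since $\hat\gamma_\tau$ has no zeros, the characteristic functions of $\mu_N$ then converge to that of $P_0$. This proves weak convergence in probability.

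\emph{Parts (b) and (c).}
Off $\mathcal B_0$, some output token is within $1/N$ of $\zeta$. Hence \eqref{eq:gibbs}, with $\beta=1/\tau$, gives $\mathcal E_N\le|\zeta|+C\sqrt{\log N}$. On $\mathcal B_0$, Theorem~\ref{thm:approx}(ii) gives $\mathcal E_N\le|\zeta|+D+\varepsilon\diam\tilde x+C$. Therefore
\[
\EE\,\mathcal E_N\le C\psi_N+\EE[|\zeta|\mathbf 1_{\mathcal B}]+C\sqrt{\log N}\,\PP(\mathcal B)+D\,\PP(\mathcal B_0)+\varepsilon\,\EE\diam\tilde x .
\]
By \eqref{eq:bad} and Markov's inequality,
\[
D\,\PP(\mathcal B_0)+\PP(\mathcal B_1)+\varepsilon\,\EE\diam\tilde x\le CNe^{-N}(1+\EE|x_1|).
\]
So $\PP(\mathcal B)$ decays faster than every power of $N$, and only $\EE[|\zeta|\mathbf 1_{\mathcal B}]$ remains to be bounded. Sample means of an integrable law are uniformly integrable, which proves (b). On $\mathcal P_s(a)$, Markov's inequality bounds $c_0$ below uniformly, and H\"older's inequality gives
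\[
\EE[|\zeta|\mathbf 1_{\mathcal B}]\le(\EE|\tilde x_1|^s)^{1/s}\,\PP(\mathcal B)^{1-1/s}=o(\psi_N)
\]
uniformly. This proves (c). \qed

\section{Proof of the lower bound}\label{app:lower}

We use the following consequence of \cite[Theorem~2.5]{T}. Suppose that parameters indexed by $0,\dots,J$ are pairwise at distance at least $2\rho$, and that their sampling laws satisfy $\mathrm{KL}(\mathbb Q_j\|\mathbb Q_0)\le\frac1{10}\log J$. If $J$ is large, every estimator errs by at least $\rho$ with probability at least $\frac12$ under one of these laws.

Fix an even integer $m>d+s$. Let $p_*(x)\propto(1+|x/b|^2)^{-m/2}$, with $b$ so small that the $s$th moment of this density is at most $a/2$. Then $f_*=\gamma_\tau*p_*$ satisfies $f_*(y)\ge c(1+|y|)^{-m}$. Put
\[
\kappa=\sqrt{\frac{\log N}{8\tau}},\qquad
\theta=c_*\sqrt{\frac{\kappa^d\log\kappa}{N}},\qquad
J=\lceil\sqrt\kappa\,\rceil .
\]
Choose points $y_1,\dots,y_J$ in the ball of radius $M$ at mutual distances at least $M/J$. With $\varphi$ as in Appendix~\ref{app:upper}, let $v=\partial_1\varphi$. Then $\int v=0$ and $\nabla v(0)\ne0$. Define
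\[
g_j(y)=\theta\,v(\kappa(y-y_j)),\qquad\hat h_j(\omega)=e^{\tau|\omega|^2/2}\hat g_j(\omega).
\]
Each $h_j$ is real, has integral zero, and satisfies $\gamma_\tau*h_j=g_j$. On the support of $\hat g_j$ the multiplier is at most $e^{2\tau\kappa^2}=N^{1/4}$. Integration by parts in the inversion formula gives
\[
|h_j(x)|\le C\theta\kappa^mN^{1/4}(1+|x-y_j|)^{-m}\le p_*(x)
\]
for large $N$. So $p_j=p_*+h_j$ is the density of a prior in $\mathcal P_s(a)$, with noisy density $f_*+g_j$.

The Kullback--Leibler divergence between the $N$-sample laws under $p_j$ and $p_*$ is at most
\[
N\int\frac{g_j^2}{f_*}\le CN\theta^2\kappa^{-d}=Cc_*^2\log\kappa\le\tfrac1{10}\log J
\]
if $c_*$ is small. By \eqref{eq:tweedie}, uniformly in $j$ and $|y|\le M$,
\[
m_{p_j}(y)-m_{p_*}(y)=\tau\nabla\log\Bigl(1+\frac{g_j}{f_*}\Bigr)(y)
=\tau\theta\kappa\Bigl(\frac{(\nabla v)(\kappa(y-y_j))}{f_*(y)}+o(1)\Bigr).
\]
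For $l\ne j$ we have $\kappa|y_j-y_l|\ge M\kappa/J\to\infty$. Evaluating at the points $y_j$ shows that $m_{p_*},m_{p_1},\dots,m_{p_J}$ are pairwise at uniform distance at least $c\theta\kappa$ on the ball. Since $\theta\kappa$ has order $\psi_N$, Theorem~\ref{thm:lower} follows. \qed

\begin{thebibliography}{99}\small
\bibitem{AMR} R. Abraham, J. E. Marsden and T. Ratiu. \emph{Manifolds, Tensor Analysis, and Applications}. Springer, second edition, 1988.
\bibitem{AL} A. Agrachev and C. Letrouit. Generic controllability of equivariant systems and applications to particle systems and neural networks. arXiv:2404.08289, 2024.
\bibitem{AS} A. Agrachev and A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. \emph{J. Dyn. Control Syst.}, 2022.
\bibitem{BK} M. Boutin and G. Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. \emph{Adv. Appl. Math.}, 2004.
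\bibitem{BPA} G. Bruno, F. Pasqualotto and A. Agazzi. A multiscale analysis of mean-field transformers in the moderate interaction regime. \emph{NeurIPS}, 2025.
\bibitem{CTHP} N. Cannella, A. Teh, Y. Han and Y. Polyanskiy. Universal priors: solving empirical Bayes via Bayesian inference and pretraining. arXiv:2602.15136, 2026.
\bibitem{CLT} C. Cuchiero, M. Larsson and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. arXiv:1908.07838, 2019.
\bibitem{DK} J. J. Deely and R. L. Kruse. Construction of sequences estimating the mixing distribution. \emph{Ann. Math. Statist.}, 1968.
\bibitem{Ef} B. Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.}, 2011.
\bibitem{GS} S. Ganguly and A. M. Sengupta. Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits. arXiv:2612.16942, 2026.
\bibitem{GRR} B. Geshkovski, P. Rigollet and D. Ruiz-Balet. Measure-to-measure interpolation using transformers. arXiv:2411.04551, 2024.
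\bibitem{Gr} J. Grabowski. Isomorphisms and ideals of the Lie algebras of vector fields. \emph{Invent. Math.}, 1978.
\bibitem{IK} I. A. Ibragimov and R. Z. Khas'minskii. Estimation of distribution density belonging to a class of entire functions. \emph{Theory Probab. Appl.}, 27, 1983.
\bibitem{JZ} W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.}, 2009.
\bibitem{KG} A. K. H. Kim and A. Guntuboyina. Minimax bounds for estimating multivariate Gaussian location mixtures. arXiv:2012.00444, 2020.
\bibitem{LLS} Q. Li, T. Lin and Z. Shen. Deep learning via dynamical systems: an approximation perspective. \emph{J. Eur. Math. Soc.}, 2023.
\bibitem{MB} S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.
\bibitem{P} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
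\bibitem{RCC} P. Rosu, L. Carin and X. Cheng. From softmax to score: transformers can effectively implement in-context denoising steps. \emph{NeurIPS}, 2025.
\bibitem{RZ} D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. \emph{SIAM Review}, 2023.
\bibitem{SBS} M. Smart, A. Bietti and A. M. Sengupta. In-context denoising with one-layer transformers: connections between attention and associative memory retrieval. \emph{ICML}, 2025.
\bibitem{S} M. Smart, S. Ganguly, N. Metya, A. V. Morozov and A. M. Sengupta. Attention as in-context empirical Bayes: a two-stage view via particle dynamics. arXiv:2605.29351, 2026.
\bibitem{TJP} A. Teh, M. Jabbour and Y. Polyanskiy. Solving empirical Bayes via transformers. arXiv:2502.09844, 2025.
\bibitem{T} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Z} C.-H. Zhang. Empirical Bayes and compound estimation of normal means. \emph{Statist. Sinica}, 1997.
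\end{thebibliography}
\end{document}
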